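\documentclass{article}

\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\x}{{\bf x}}
\newcommand{\bdelta}{{\boldsymbol{\delta}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{An exact stability criterion for macroscopic action potential equations on undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the equations of a neural network are derived from binary interactions between neurons, the vector field of each brain region is multiplied by the degree of that region. We ask when this factor affects the stability of the synchronous rest state. We consider linear node dynamics of any dimension, coupled through the membrane potential only, which pass the Master Stability Function test. We prove that no undirected graph is exponentially unstable if and only if the inverse Nyquist curve of the node, restricted to non-negative frequencies, avoids the interior of some closed convex set that contains $\zeta$ or $1/\zeta$ for every complex $\zeta\neq0$. As a consequence, passing the test guarantees stability on all undirected graphs for nodes with two variables, but not for nodes with three. Moreover, for every $k$ there is a node dynamics that is stable on all undirected graphs with at most $k$ distinct degrees and unstable on another undirected graph. For the linear FitzHugh--Nagumo node we also determine, up to its endpoints, the range of damping in which an undirected weighted graph can stabilize an unstable node.
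\end{abstract}

\noindent\textbf{\textit{Keywords ---}} Action potential; Neural network; Master Stability Function; Nyquist curve; Degree heterogeneity.

\section{Introduction}\label{sec:intro}
Whether a network of identical excitable units stays at rest or breaks into collective oscillations is a basic question in the modeling of brain activity. The usual tool is the Master Stability Function (MSF) of Pecora and Carroll \cite{pecora}, or its counterpart in the frequency domain \cite{fax}. One diagonalizes the coupling and examines a one-parameter family of small matrices, which depends only on the node. In this way a single computation gives a verdict on all graphs at once.

Conte, Groppi and Tosin \cite{CGT} derived the equations of a network of brain regions from a Boltzmann-type description of neuron interactions; see \cite{BCG} for heterogeneous extensions. Their system has a feature that the classical models lack. A neuron changes state only when it interacts, so the whole vector field of the $i$-th region is multiplied by its degree $B_i$. In other words, each region runs on its own clock. In \cite{CGT} this factor is regarded as irrelevant to stability, and the MSF method for nearly identical systems \cite{sun} is invoked. However, the degree matrix of a connected graph commutes with the Laplacian only if the graph is regular, and degrees need not be close to each other. This raises the question studied here: \emph{for which node dynamics does the verdict of the MSF remain valid on every undirected graph?}

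The closest earlier work is in control theory. For networks of different linear agents, Lestas and Vinnicombe \cite{LV06,LV10} obtained conditions independent of the network size, in terms of convex hulls of frequency responses and of the related S-hulls. Further tests are given in \cite{jonsson,pates,hallinan}, and graphical separation conditions are compared in \cite{zhang}. For the class of all undirected graphs these tests provide sufficient conditions. Converse theorems are known for other classes of uncertainty, such as agents described by a common quadratic constraint \cite{kao} or gain and phase perturbations \cite{ringh}. We are not aware of a necessary and sufficient condition for the present problem, in which both the symmetry of the adjacency matrix and the sign of its entries matter.

We give such a condition for linear nodes of any dimension coupled through the membrane potential. The MSF requires a curve $\Z$, determined by the node, to avoid the segment $[-1,1]$. For nodes passing the MSF test, we show that exponential instability is absent on all undirected graphs exactly when $\Z$ avoids the interior of a closed convex set which, together with its reciprocal, covers the plane. Discs and half-planes with this property give back the familiar small-gain, passivity and convex hull tests, but there are many other such sets. The criterion shows that a positive MSF verdict is always right for nodes with two variables. This confirms the conclusion of \cite{CGT} for the parameters considered there. With three variables the verdict can be wrong, and in arbitrary dimension it cannot be repaired by checking graphs with a bounded number of distinct degrees.

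Section \ref{model} recalls the model and fixes the notation. Section \ref{stab} states and proves the criterion. Section \ref{tests} applies it in four analytical tests, and Section \ref{conclusion} discusses its scope.

\section{Model set up}\label{model}
We follow \cite{CGT}, allowing any number of recovery variables. The state of a neuron is a vector $\xi\in\R^d$ whose first component is the membrane potential. An interaction with a neuron in state $\xi_*$ produces
\begin{equation}\label{rule}
\xi'=\xi+A\xi+b+\kappa H(\xi_*-\xi),\qquad H:=e_1e_1^T,
\end{equation}
where $A\in\R^{d\times d}$ is invertible, $b\in\R^d$, and $\kappa>0$ is the strength of the electrical coupling. The rule of \cite{CGT} has $d=2$, $\kappa=1$ and
\begin{equation}\label{FHN}
A=\begin{pmatrix}-\gamma&-1\\1&-a\end{pmatrix}
\end{equation}
with $a,\gamma>0$.

\subsection{Spatially homogeneous case}
In an isolated region the mean state solves $\dot\x=A\x+b$, and the rest state is $\x^*=-A^{-1}b$. Since $H$ has rank one, we can write
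\[
p_t(s):=\det(sI-A+tH)=p_0(s)+t\,q(s),
\]
where $q$ is the minor of $sI-A$ obtained by deleting the first row and column. We set
\begin{equation}\label{gyz}
y:=\frac{p_0}{q},\qquad g(s):=\kappa\, e_1^T(sI-A+\kappa H)^{-1}e_1=\frac{\kappa q(s)}{p_\kappa(s)},\qquad z:=\frac1g=1+\frac{y}{\kappa}.
\end{equation}
Here $y$ is the admittance of the membrane, and $g$ is the response of a node to the mean potential of its neighbors. For \eqref{FHN} we have $y(s)=s+\gamma+1/(s+a)$. The \emph{inverse Nyquist curve} of the node is
\[
\Z:=\{z(\ii\omega):\ \omega\ge0,\ q(\ii\omega)\ne0\}.
\]
Only non-negative frequencies are included, so $\Z$ is in general not symmetric about the real axis.

\subsection{Spatially inhomogeneous case}
A graph of $N$ regions is described by a matrix $B$ with $B_{ij}\ge0$ and $B_{ii}=1$. The degree of the $i$-th node is $B_i:=\sum_jB_{ij}$. The graph is \emph{undirected} if $B$ is symmetric, \emph{non-weighted} if $B_{ij}\in\{0,1\}$, and \emph{regular} if all degrees are equal. The probability distributions $f_i$ of the neuron states satisfy
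\[
\frac{d}{dt}\int\phi(\xi) f_i(d\xi,t)=\sum_{j=1}^NB_{ij}\iint[\phi(\xi')-\phi(\xi)]f_i(d\xi,t)f_j(d\xi_*,t).
\]
Taking $\phi(\xi)=\xi$, we find that the deviations $\bdelta_i:=\x_i-\x^*$ of the mean states solve the network system
\begin{equation}\label{net}
\dot\bdelta_i=B_iA\bdelta_i+\kappa\sum_{j=1}^NB_{ij}H(\bdelta_j-\bdelta_i),\qquad i=1,\dots,N.
\end{equation}
We call a graph \emph{stable} if the matrix of \eqref{net} is Hurwitz, i.e., all its eigenvalues have negative real part. We call it \emph{unstable} if some eigenvalue has positive real part. Replacing $(A,\kappa)$ by $(A/\kappa,1)$ only rescales time, so every example below can be normalized to $\kappa=1$.

For $c\in(0,\infty)^N$ and a complex $N\times N$ matrix $T$, let
\[
J(c,T):=\diag(c)\otimes(A-\kappa H)+\kappa\,(\diag(c)T)\otimes H.
\]
The matrix of \eqref{net} is $J(c,P)$, with $c_i=B_i$ and $P_{ij}=B_{ij}/B_i$. Conjugating $T$ by a diagonal matrix does not change the spectrum of $J(c,T)$.

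We say that $T$ is \emph{admissible} if it is Hermitian and the matrix $|T|:=(|T_{ij}|)$ has spectral radius $\rho(|T|)\le1$. Admissible matrices have Euclidean operator norm at most $1$, and their principal submatrices are admissible. On an undirected graph, $P$ is diagonally conjugate to the admissible matrix $(B_{ij}/\sqrt{B_iB_j})$.

On a regular undirected graph, \eqref{net} splits into normal modes with matrices $B_1(A-\kappa(1-\lambda)H)$, where $\lambda\in[-1,1]$ runs over the eigenvalues of $P$. Passing the MSF test therefore means the following.

\begin{assum}\label{MSF}
The matrix $A-tH$ is Hurwitz for every $t\in[0,2\kappa]$.
\end{assum}

\noindent If $A-\kappa H$ is Hurwitz, then $p_t(\ii\omega)=0$ exactly when $q(\ii\omega)\ne0$ and $z(\ii\omega)=1-t/\kappa$. By continuity of the eigenvalues in $t$,
\begin{equation}\label{segment}
\text{Assumption \ref{MSF}}\quad\Longleftrightarrow\quad A-\kappa H\text{ is Hurwitz and }\Z\cap[-1,1]=\emptyset.
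\end{equation}
Moreover, if $A-\kappa H$ is Hurwitz and $\re s\ge0$, Sylvester's determinant identity gives
\begin{equation}\label{det}
\det(sI-J(c,T))=\det\bigl(I-\diag(g(s/c_i))\,T\bigr)\prod_{i=1}^Nc_i^d\,p_\kappa(s/c_i).
\end{equation}
The product does not vanish. Hence $s$ is an eigenvalue of $J(c,T)$ if and only if $\diag(z(s/c_i))-T$ is singular, once the rows and columns with $g(s/c_i)=0$ have been deleted.

\section{Linear stability of the network system}\label{stab}
On irregular graphs, the segment in \eqref{segment} has to be replaced by a set of the following kind.

\begin{definition}
A \emph{covering set} is a closed convex set $G\subset\C$ such that, for every $\zeta\ne0$, at least one of $\zeta$ and $1/\zeta$ belongs to $G$.
\end{definition}

\noindent Every covering set contains $\pm1$, and hence $[-1,1]$.

\begin{theorem}\label{main}
Under Assumption \ref{MSF}, the following statements are equivalent:
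\begin{itemize}
\item[(i)] $\Z$ avoids the interior of some covering set;
\item[(ii)] no undirected graph is unstable;
\item[(iii)] no connected non-weighted undirected graph is unstable.
\end{itemize}
Moreover, if every subset of $\Z$ with at most $k$ points avoids some covering set, then every undirected graph with at most $k$ distinct degrees is stable. In particular, if $\Z$ avoids a covering set, then every undirected graph is stable.
\end{theorem}

We first describe covering sets by inequalities. We then solve the corresponding problem for admissible matrices, and finally realize these matrices by graphs.

\subsection{Covering sets}
For $\alpha\in\R$ and $f\ge0$, consider the open half-plane $\Pi(\alpha,f):=\{\zeta:\re(e^{\ii\alpha}\zeta)>f\}$. We call two such half-planes \emph{compatible} if no point of the first has its reciprocal in the second. We claim that
\begin{equation}\label{compat}
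\Pi(\alpha,f)\text{ and }\Pi(\beta,h)\text{ are compatible}\quad\Longleftrightarrow\quad fh\ge\cos^2\frac{\alpha+\beta}{2}.
\end{equation}
If $f>0$, the reciprocal of $\Pi(\alpha,f)$ is the open disc with center $e^{\ii\alpha}/(2f)$ and radius $1/(2f)$. The supremum of $\re(e^{\ii\beta}\zeta)$ on this disc is $(1+\cos(\alpha+\beta))/(2f)$, which gives \eqref{compat}. If $f=0$, the reciprocal is $\Pi(-\alpha,0)$. This is disjoint from $\Pi(\beta,h)$ exactly when $\alpha+\beta\equiv\pi$ modulo $2\pi$, which is \eqref{compat} again.

By definition, the complement of a union of half-planes $\Pi(\alpha,f)$ is a covering set if and only if any two of them, equal or not, are compatible. Here are three examples of covering sets.
\begin{itemize}
\item The half-planes $\re(e^{\ii\alpha}\zeta)\le\cos\alpha$ with $|\alpha|\le\pi/2$, by \eqref{compat}.
\item The closed discs whose boundary passes through $\pm1$. They are given by $\re[e^{\ii\beta}(\zeta-1)(\bar\zeta+1)]\le0$ with $|\beta|<\pi/2$, and the left-hand side changes sign under $\zeta\mapsto1/\zeta$.
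\item The half-strip $|\re\zeta|\le1$, $\im\zeta\ge-1/2$. Its complement is $\Pi(0,1)\cup\Pi(\pi,1)\cup\Pi(\pi/2,1/2)$. It contains none of the previous examples.
\end{itemize}

\begin{lemma}\label{angles}
A family $(z_k)$ of complex numbers avoids the interior of some covering set if and only if there are angles $\alpha_k$ such that
\begin{equation}\label{ineq}
t_k:=\re(e^{\ii\alpha_k}z_k)\ge0,\qquad t_kt_l\ge\cos^2\frac{\alpha_k+\alpha_l}{2}\qquad\text{for all }k,l.
\end{equation}
A finite family avoids some covering set if and only if the angles can be chosen so that all these inequalities are strict.
\end{lemma}

\begin{proof}
Let $G$ be a covering set. If $z_k$ is not interior to $G$, there is $\alpha_k$ such that $\re(e^{\ii\alpha_k}\zeta)\le t_k$ on $G$, and $t_k\ge0$ because $0\in G$. The half-planes $\Pi(\alpha_k,t_k)$ avoid $G$, so they are compatible and \eqref{ineq} holds. If $z_k\notin G$ for all $k$, we can instead choose half-planes $\Pi(\alpha_k,f_k)$ avoiding $G$ with $0\le f_k<t_k$, and the inequalities are strict.

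Conversely, if \eqref{ineq} holds, the complement of $\bigcup_k\Pi(\alpha_k,t_k)$ is a covering set with no $z_k$ in its interior. For a finite family with strict inequalities, we use $\Pi(\alpha_k,\theta t_k)$ with $\theta<1$ close to $1$.
\end{proof}

\subsection{A criterion for admissible matrices}
Suppose that $z_1,\dots,z_N$ satisfy \eqref{ineq}, that $T$ is Hermitian, and that $\diag(z_i)x=Tx$. We multiply the $i$-th equation by $e^{\ii\alpha_i}\bar x_i$, sum over $i$ and take real parts. Since $|e^{\ii\alpha_i}+e^{-\ii\alpha_j}|=2|\cos\frac{\alpha_i+\alpha_j}2|$, we obtain
\begin{equation}\label{energy}
\sum_it_i|x_i|^2=\sum_{i,j}\frac{e^{\ii\alpha_i}+e^{-\ii\alpha_j}}{2}\,T_{ij}\bar x_ix_j\le\sum_{i,j}|T_{ij}|\sqrt{t_it_j}\,|x_i||x_j|\le\rho(|T|)\sum_it_i|x_i|^2.
\end{equation}
The next result shows that this estimate loses nothing. As is usual for converse multiplier theorems, the proof separates a point from a convex set.

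\begin{proposition}\label{matrix}
A finite set $F\subset\C$ avoids some covering set if and only if $\diag(z_i)-T$ is invertible for every admissible $T$, of any size, and every choice of $z_i\in F$.
\end{proposition}

\begin{proof}
Suppose that $F$ avoids a covering set, and let $\diag(z_i)x=Tx$. By Lemma \ref{angles}, for some $\theta\in(0,1)$ the numbers $\theta z_i$ satisfy \eqref{ineq} with all $t_i>0$. Applying \eqref{energy} to $\theta z_i$ and $\theta T$ gives $x=0$.

Conversely, assume the invertibility property and write $F=\{z_1,\dots,z_r\}$. Let $\mathcal K\subset\C^r$ be the compact set of the vectors
\[
\bar u(z_ku-v)\,e_k+\bar v(z_lv-u)\,e_l,\qquad 1\le k,l\le r,\quad u,v\in\C,\quad|u|^2+|v|^2=1.
\]
We claim that $0$ is not in the convex hull of $\mathcal K$. Otherwise, $0$ is a convex combination of such vectors, with data $(k_n,l_n,u_n,v_n)$ and weights $w_n>0$. Define a non-zero vector $m\ge0$ and a Hermitian matrix $M$ by
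\[
m:=\sum_nw_n\bigl(|u_n|^2e_{k_n}+|v_n|^2e_{l_n}\bigr),\qquad M:=\sum_nw_n\bigl(\bar u_nv_n\,e_{k_n}e_{l_n}^T+\bar v_nu_n\,e_{l_n}e_{k_n}^T\bigr).
\]
The vanishing of the combination reads $m_kz_k=\sum_lM_{kl}$. Moreover, for every vector $\eta\ge0$,
\[
\sum_{k,l}|M_{kl}|\eta_k\eta_l\le\sum_n2w_n|u_n||v_n|\eta_{k_n}\eta_{l_n}\le\sum_km_k\eta_k^2.
\]
If $m_k=0$, the $k$-th row and column of $M$ vanish, and we discard this index. On the remaining indices, $T_{kl}:=M_{kl}/\sqrt{m_km_l}$ is admissible by the last inequality, and $x_k:=\sqrt{m_k}$ solves $\diag(z_k)x=Tx$. This contradiction proves the claim.

Hence there is $\psi\in\C^r$ such that $\re\sum_k\psi_k\zeta_k>0$ for all $\zeta\in\mathcal K$. With $\tau_k:=\re(\psi_kz_k)$, this says that the Hermitian form
\[
\tau_k|u|^2+\tau_l|v|^2-\re\bigl[(\psi_k+\bar\psi_l)\bar uv\bigr]
\]
is positive definite for all $k,l$. Thus $\tau_k>0$. Writing $\psi_k=|\psi_k|e^{\ii\alpha_k}$, we also have
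\[
4\tau_k\tau_l>|\psi_k+\bar\psi_l|^2=(|\psi_k|-|\psi_l|)^2+4|\psi_k||\psi_l|\cos^2\frac{\alpha_k+\alpha_l}{2}.
\]
Since $t_k=\tau_k/|\psi_k|$, the inequalities \eqref{ineq} hold strictly, and Lemma \ref{angles} applies.
\end{proof}

\subsection{From matrices to graphs}
In \eqref{net} the weights are non-negative, and they determine the time scales. Neither restriction prevents instability. To show this we use two standard tools of algebraic graph theory, cyclic covers and equitable partitions \cite{godsil}.

\begin{lemma}\label{real}
Let $T$ be an admissible $r\times r$ matrix and $c\in(0,\infty)^r$. If $J(c,T)$ has an eigenvalue with positive real part, then some connected non-weighted undirected graph is unstable.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the phases.} Taking a Perron vector on each irreducible block of $|T|$, we find a vector $\eta>0$ with $|T|\eta\le\eta$. The Hermitian matrix $S_{kl}:=\eta_kT_{kl}\eta_l$ satisfies $\sum_l|S_{kl}|\le\eta_k^2$, and $(S_{kl}/\eta_k^2)$ is diagonally conjugate to $T$.

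Let $m$ be even and $\chi:=e^{2\pi\ii/m}$. Choose $h_{kl}=-h_{lk}\in\mathbb Z_m$ so that $|S_{kl}|\chi^{h_{kl}}\to S_{kl}$ as $m\to\infty$. On the diagonal, where $S_{kk}$ is real, we take $h_{kk}\in\{0,m/2\}$. We call the pairs $C=(k,h)$ with $h\in\mathbb Z_m$ \emph{classes}, and define
\[
E_{(k,h),(l,h')}:=|S_{kl}|\,\mathbf 1_{\{h'-h=h_{kl}\}}+\frac{1}{m}\Bigl(\eta_k^2-\sum_j|S_{kj}|\Bigr)\mathbf 1_{\{k=l\}},\qquad\nu_{(k,h)}:=\frac{\eta_k^2}{c_k}.
\]
The matrix $E$ is symmetric and non-negative, and its row $(k,h)$ has sum $\eta_k^2$. Consider the system
\begin{equation}\label{classes}
\dot\bdelta_C=\frac1{\nu_C}\sum_{C'}E_{CC'}\bigl[A\bdelta_C+\kappa H(\bdelta_{C'}-\bdelta_C)\bigr].
\end{equation}
The vectors of the form $\bdelta_{(k,h)}=\chi^h\mathbf u_k$ make up an invariant subspace. On it the system has matrix $J(c,T^{(m)})$, with $T^{(m)}_{kl}=|S_{kl}|\chi^{h_{kl}}/\eta_k^2$. Hence, for large $m$, the matrix of \eqref{classes} has an eigenvalue with positive real part.

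This property is open, so we may perturb $E$ and $\nu$ to have rational entries, keeping $E$ symmetric and non-negative and $\nu$ positive. Multiplying both by a common denominator, which does not change \eqref{classes}, we may assume that they have integer entries.

\emph{Step 2: removing the weights.} Let $L$ be a large multiple of $2\prod_C\nu_C$. We give the class $C$ exactly $n_C:=L^2\nu_C$ nodes, and we join each of them to $d_{CC'}:=LE_{CC'}/\nu_C$ other nodes of the class $C'$. This is possible because the $d_{CC'}$ are even integers, $n_Cd_{CC'}=n_{C'}d_{C'C}$, and $d_{CC'}<n_{C'}$ for large $L$. Indeed, inside a class we use a circulant graph. For each unordered pair of distinct classes, we join the node $j\in\{0,\dots,n_C-1\}$ of $C$ to the nodes $jd_{CC'},\dots,(j+1)d_{CC'}-1$ of $C'$, counted modulo $n_{C'}$.

On this graph, the vectors that are constant on each class form an invariant subspace of \eqref{net}. There the system has $L$ times the matrix of \eqref{classes}, plus the term $I\otimes A$ due to $B_{ii}=1$. Thus the graph is unstable for large $L$, and so is one of its connected components.
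\end{proof}

\subsection{Proof of the criterion}
\begin{proof}[Proof of Theorem \ref{main}]
Given an undirected graph, set $c_i=B_i$ and $T_{ij}=B_{ij}/\sqrt{B_iB_j}$. We follow the real matrices $J(c,\theta T)$ for $\theta\in[0,1]$. The matrix $J(c,0)$ is Hurwitz, and this property can be lost only through an eigenvalue $\ii\omega$ with $\omega\ge0$. By \eqref{det}, such an eigenvalue gives a principal submatrix $T'$ of $T$ and a vector $x\neq0$ with
\begin{equation}\label{cross}
\diag(z_i)x=\theta T'x,\qquad z_i=z(\ii\omega/B_i)\in\Z.
\end{equation}
If the graph has at most $k$ distinct degrees, the $z_i$ take at most $k$ values. If these avoid a covering set, Proposition \ref{matrix} excludes \eqref{cross} for every $\theta\in[0,1]$. This proves the last two assertions of the theorem.

(i)$\Rightarrow$(ii). Suppose that \eqref{cross} holds with $\theta<1$, and choose angles as in Lemma \ref{angles}. By \eqref{energy}, $t_i=0$ whenever $x_i\ne0$. For these indices \eqref{ineq} gives $\cos\alpha_i=0$, so $t_i=0$ means that $z_i$ is real. By \eqref{segment}, $|z_i|>1$. Then $\|\diag(z_i)x\|>\|x\|\ge\|\theta T'x\|$, a contradiction. Hence $J(c,\theta T)$ is Hurwitz for all $\theta<1$, and $J(c,T)$ has no eigenvalue with positive real part.

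(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Let $(\omega_k)_{k\ge1}$ be dense in $(0,\infty)$, with $q(\ii\omega_k)\ne0$. Choose $s_n\to\ii$ such that $\re s_n>0$ and $q(s_n\omega_k)\ne0$ for $k\le n$. We claim that $\{z(s_n\omega_k):k\le n\}$ avoids a covering set. Otherwise, by Proposition \ref{matrix} and \eqref{det}, $s_n$ would be an eigenvalue of some $J(c,T)$ with $T$ admissible and each $c_i$ of the form $1/\omega_k$. Lemma \ref{real} would then contradict (iii).

By Lemma \ref{angles}, these $n$ points satisfy \eqref{ineq} with some angles $\alpha_k^{n}\in[-\pi,\pi]$. Along a diagonal subsequence, $\alpha_k^n\to\alpha_k$ for every $k$, and the limits satisfy \eqref{ineq} for the points $z(\ii\omega_k)$. So these points avoid the interior of a covering set. They are dense in $\Z$, which proves (i).
\end{proof}

If the coupling strength is also arbitrary, the criterion reduces to a condition on the phase of the admittance.

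\begin{corollary}\label{allk}
Suppose that $A-tH$ is Hurwitz for all $t\ge0$. If there is $\alpha\in[-\pi/2,\pi/2]$ such that
\begin{equation}\label{phase}
\re\bigl(e^{\ii\alpha}y(\ii\omega)\bigr)\ge0\qquad\text{for all }\omega\ge0\text{ with }q(\ii\omega)\neq0,
\end{equation}
then no undirected graph is unstable for any $\kappa>0$. Otherwise, for every sufficiently large $\kappa$ some connected non-weighted undirected graph is unstable.
\end{corollary}

\begin{proof}
Under \eqref{phase}, $\Z$ avoids the interior of the covering set $\re(e^{\ii\alpha}\zeta)\le\cos\alpha$.

Conversely, suppose that statement (iii) of Theorem \ref{main} holds along a sequence $\kappa_n\to\infty$. With $\omega_k$ as above, the points $1+y(\ii\omega_k)/\kappa_n$ satisfy \eqref{ineq} with some angles $\alpha_k^n$, and we may assume that $\alpha_k^n\to\alpha_k$ for every $k$. The case $k=l$ of \eqref{ineq} gives $\re(e^{\ii\alpha_k^n}y(\ii\omega_k))\ge0$. In the limit, \eqref{ineq} also gives $\cos\alpha_k\ge0$ and
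\[
\cos\alpha_k\cos\alpha_l\ge\cos^2\frac{\alpha_k+\alpha_l}2=\cos\alpha_k\cos\alpha_l+\sin^2\frac{\alpha_k-\alpha_l}2.
\]
Hence all the $\alpha_k$ coincide modulo $2\pi$, and \eqref{phase} follows by density.
\end{proof}

\section{Applications}\label{tests}
We examine the effect of the degree factor in four analytical tests.
\begin{itemize}
\item[{\bf Test 1:}] for nodes with two variables, a positive MSF verdict holds on every undirected graph.
\item[{\bf Test 2:}] for the node \eqref{FHN}, a negative verdict can be overturned by an irregular graph.
\item[{\bf Test 3:}] for nodes with three variables, a positive verdict can be overturned too.
\item[{\bf Test 4:}] the instability can require arbitrarily many distinct degrees.
\end{itemize}

\subsection{Test 1: nodes with two variables}
\begin{theorem}\label{planar}
If $d=2$ and Assumption \ref{MSF} holds, then every undirected graph is stable.
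\end{theorem}

\begin{proof}
For $t\in\{0,2\kappa\}$ we have $p_t(s)=s^2+\tau_ts+\Delta_t$, with $\tau_t,\Delta_t>0$ and $\tau_{2\kappa}=\tau_0+2\kappa$. The phase $\varphi_t(\omega):=\arg p_t(\ii\omega)$ satisfies
\[
\cot\varphi_t(\omega)=\frac{\Delta_t-\omega^2}{\tau_t\,\omega},
\]
so it increases strictly from $0$ to $\pi$. The difference $\varphi_0-\varphi_{2\kappa}$ is continuous on $[0,\infty]$ and vanishes at both ends. Since $\tau_0\ne\tau_{2\kappa}$, it has at most one zero in $(0,\infty)$.

We claim that its range, a compact interval containing $0$, has length less than $\pi$. This is clear if there is no zero, because then the difference has constant sign. Suppose that there is a zero $\omega_c$, where both phases equal $\varphi_c$. On $(0,\omega_c)$ the difference has constant sign and modulus less than $\varphi_c$. On $(\omega_c,\infty)$ it has constant sign and modulus less than $\pi-\varphi_c$. The claim follows.

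Therefore, for some $|\beta|<\pi/2$, we have $\re[e^{\ii\beta}p_0(\ii\omega)/p_{2\kappa}(\ii\omega)]>0$ for all $\omega\ge0$. By \eqref{gyz}, $p_0/p_{2\kappa}=(z-1)/(z+1)$. Hence $\Z$ avoids a closed disc whose boundary passes through $\pm1$, and Theorem \ref{main} applies.
\end{proof}

\subsection{Test 2: the linear FitzHugh--Nagumo node}
We return to \eqref{FHN} with $a>0$, but allow $\gamma$ to have either sign. Negative values arise when the FitzHugh--Nagumo model \cite{fitzhugh} is linearized on the self-exciting branch of its cubic nullcline. Set
\[
\gamma_1:=-\min\{a,1/a\},\qquad\gamma_2:=-\min\{a+\kappa,1/a\}.
\]
Then $\gamma_2\le\gamma_1$, with strict inequality exactly when $a<1$.

\begin{theorem}\label{diagram}
Let $A$ be given by \eqref{FHN}, with $a>0$.
\begin{itemize}
\item[(a)] If $\gamma>\gamma_1$, every undirected graph is stable. If $\gamma>0$, so is every directed graph.
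\item[(b)] If $\gamma_2<\gamma<\gamma_1$, every regular graph is unstable, but some connected weighted undirected graph is stable.
\item[(c)] If $\gamma<\gamma_2$, every undirected graph is unstable.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For $t\ge0$, the matrix $A-tH$ has negative trace and positive determinant, so Theorem \ref{planar} applies. If $\gamma>0$, then $\re y(s)>0$ for $\re s\ge0$, and so $|g(s)|<1$. Since $P$ is stochastic, the determinant \eqref{det} with $T=P$ does not vanish, whether or not $B$ is symmetric.

(b) Here $a<1$ and $A$ has positive trace. On a regular graph the synchronous mode has matrix $B_1A$, so the graph is unstable.

On the other hand, $A-\kappa H$ is Hurwitz and $g(0)=\kappa/(\kappa+\gamma+1/a)\in(0,1)$. The rational function $g$ vanishes at infinity and has no poles on the imaginary axis. So there is $K$ such that $|g(\ii\omega)|\le g(0)+K\min\{\omega,1/\omega\}$ for $\omega>0$. Summing two geometric series, we get, for large $m$ and all $\omega\ge0$,
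\[
\frac1m\sum_{k=1}^m|g(\ii\omega2^{-k})|\le g(0)+\frac{4K}{m}<1.
\]
Fix such an $m$. Let $c_k=2^k$, and let $R$ be the $m\times m$ matrix with all entries equal to $1/m$. For $\theta\in[0,1]$,
\[
\det\bigl(I-\theta\diag(g(\ii\omega/c_k))R\bigr)=1-\frac\theta m\sum_{k=1}^m g(\ii\omega2^{-k})\ne0.
\]
By \eqref{det} and continuity in $\theta$, the matrix $J(c,R)$ is Hurwitz.

Now take $m$ classes of nodes, the $k$-th of size $n2^{m-k}$. Join any two distinct nodes, of classes $k$ and $l$, with weight $2^{k+l}$. On the vectors that are constant on each class, \eqref{net} has matrix $nm2^m\,[J(c,R)+O(1/n)]$. The vectors supported on the $k$-th class with zero sum also form an invariant subspace. There each node evolves with the matrix
\[
B_i(A-\kappa H)+\kappa(1-4^k)H=B_i\,[A-\kappa H+O(1/n)].
\]
These subspaces span the whole space, so the graph is stable for large $n$.

(c) If $\gamma<-a-\kappa$, the matrix of \eqref{net} has trace $\sum_i[\kappa-B_i(\gamma+\kappa+a)]>0$. Otherwise $\gamma<-1/a$, i.e., $y(0)<0$. Eliminating the recovery variables, we see that $s>0$ is an eigenvalue whenever the real symmetric matrix
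\[
\diag\bigl(B_i\,y(s/B_i)\bigr)+\kappa\bigl(\diag(B_i)-B\bigr)
\]
is singular. Its smallest eigenvalue is negative at $s=0$, as testing with a constant vector shows, and positive for large $s$. Hence it vanishes at some $s>0$.
\end{proof}

For the values $a=0.6$ and $\kappa=1$ used in \cite{CGT}, case (b) is the range $-1.6<\gamma<-0.6$. The mechanism is that of amplitude death in populations of oscillators with different frequencies \cite{ermentrout,mirollo}. Here the neurons are identical, and the spread of frequencies comes from the degrees alone.

\subsection{Test 3: nodes with three variables}
We add a slow adaptation variable to \eqref{FHN}, in the manner of Hindmarsh and Rose \cite{hindmarsh}:
\begin{equation}\label{three}
A=\begin{pmatrix}-\gamma&-1&-1\\1&-a&0\\\mu&0&-\varepsilon\end{pmatrix},\qquad y(s)=s+\gamma+\frac1{s+a}+\frac{\mu}{s+\varepsilon}.
\end{equation}

\begin{theorem}\label{adapt}
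Let $a>0$ and $\gamma_1<\gamma<0$. Let $\mu>0$ be sufficiently small, and let $\varepsilon>0$ be sufficiently small depending on $\mu$. Then, for the matrix \eqref{three}, $A-tH$ is Hurwitz for all $t\ge0$. Nevertheless, for every sufficiently large $\kappa$ some connected non-weighted undirected graph is unstable.
\end{theorem}

\begin{proof}
We have $p_t(s)=(s+a)(s+\varepsilon)(y(s)+t)$. If $t>-\gamma$, then $\re(y(s)+t)>0$ for $\re s\ge0$, so $A-tH$ is Hurwitz. This extends to all $t\ge0$ once we show that $y(\ii\omega)\notin(-\infty,0]$ for $\omega\ge0$. First, $y(0)>\gamma+1/a>0$. Next, if $\omega>0$ and $y(\ii\omega)$ is real, then
\begin{equation}\label{realcross}
1=\frac1{a^2+\omega^2}+\frac{\mu}{\varepsilon^2+\omega^2}<\frac1{a^2+\omega^2}+\frac\mu{\omega^2}.
\end{equation}
This forces $a^2+\omega^2\le\max\{1,a^2\}+o(1)$ as $\mu\to0$, uniformly in $\varepsilon$. Hence, for small $\mu$,
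\[
y(\ii\omega)\ge\gamma+\frac a{a^2+\omega^2}\ge\gamma-\gamma_1-o(1)>0.
\]

It remains to exclude \eqref{phase}. Fix $\Omega$ so large that $\re y(\ii\Omega)\le\gamma/2$ and $0<\im y(\ii\Omega)\le\Omega$ for all $\mu,\varepsilon\le1$. At $\omega=\Omega$, condition \eqref{phase} implies $-\Omega\sin\alpha\ge\frac{|\gamma|}2\cos\alpha$. Thus $-\sin\alpha$ is bounded below by a positive constant that depends only on $\gamma$ and $\Omega$. At $\omega=\sqrt{\mu\varepsilon}$ we have $\re y(\ii\omega)\le1+1/a$, while $\im y(\ii\omega)\to-\infty$ as $\varepsilon\to0$. Therefore $\cos\alpha\re y-\sin\alpha\im y<0$ at this frequency for small $\varepsilon$. So \eqref{phase} fails for every $\alpha\in[-\pi/2,\pi/2]$, and Corollary \ref{allk} applies.
\end{proof}

As an example, the same conclusion holds for $a=1$, $\gamma=-1/2$, $\mu=1/2$ and $\varepsilon=1/100$. In this case \eqref{realcross} gives $\omega<1$, where $\re y(\ii\omega)>0$, so $A-tH$ is Hurwitz for all $t\ge0$. However, $y(\ii/10)\approx0.985-4.950\,\ii$ and $y(2\ii)\approx-0.299+1.350\,\ii$. The segment joining these points crosses the negative real axis transversally, which is incompatible with \eqref{phase}.

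For these nodes, all the matrices $B_iA-\kappa\lambda H$ with $\lambda\ge0$ are Hurwitz. A reduction of \eqref{net} to one such matrix for each Laplacian eigenvalue $\lambda$, as in \cite{CGT}, would thus wrongly predict stability on every undirected graph.

\subsection{Test 4: graphs with few distinct degrees}
The MSF deals with graphs having one degree. One might hope to repair it by considering graphs with two or three distinct degrees, but no fixed number works for all nodes.

\begin{theorem}\label{many}
For every $k\ge1$ there are a dimension $d$ and a matrix $A\in\R^{d\times d}$, satisfying Assumption \ref{MSF} with $\kappa=1$, such that every undirected graph with at most $k$ distinct degrees is stable, while some connected non-weighted undirected graph is unstable.
\end{theorem}

\begin{proof}
Let $r=k+1$, $\vartheta=\pi/(2r)$ and $\sigma_j=(-1)^{j-1}$. Consider the points
\[
z_j:=e^{\ii\sigma_j(2j-1)\vartheta}\cos\vartheta,\qquad j=1,\dots,r.
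\]
They are equally spaced on a circle, and none of them is real.

\emph{Step 1: every covering set contains one of the $z_j$.} Let $x_0=1$ and $x_{j+1}=e^{2\ii\sigma_jj\vartheta}x_j$ for $0\le j\le r$. Then
\[
\frac{x_{j-1}+x_{j+1}}2=z_jx_j\quad(1\le j\le r),\qquad x_0=x_1,\qquad x_{r+1}=-x_r.
\]
Thus $\diag(z_j)-T$ is singular, where the non-zero entries of $T$ are $T_{j,j\pm1}=T_{11}=1/2$ and $T_{rr}=-1/2$. Since $|T|$ is stochastic, $T$ is admissible, and Proposition \ref{matrix} gives the claim.

\emph{Step 2: any $r-1$ of the points avoid a covering set.} In \eqref{ineq} take $\alpha_j=-\sigma_j(2j-1)\vartheta+\eta_j$, so that $t_j=\cos\vartheta\cos\eta_j$. At $\eta=0$, the number $|\alpha_j+\alpha_l|/2$ equals $(j+l-1)\vartheta$ if $j$ and $l$ have the same parity, and $|j-l|\vartheta$ otherwise. In both cases it lies in $[\vartheta,\pi-\vartheta]$. Hence \eqref{ineq} holds at $\eta=0$, with equality only for $j=l=1$, for $|j-l|=1$, and for $j=l=r$.

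In these cases, the differential of $t_jt_l-\cos^2\frac{\alpha_j+\alpha_l}2$ at $\eta=0$ is a non-zero multiple of $\eta_1$, of $\eta_j+\eta_l$, and of $\eta_r$, respectively. Delete one index $m$, together with the linear forms involving it. The remaining forms are linearly independent, because they make up two triangular systems, one starting from each end. So a small $\eta$ makes all the remaining inequalities strict.

\emph{Step 3: making both properties robust.} Fix $\theta<1$ so close to $1$ that, for each $m$, the points $\theta z_j$ with $j\neq m$ still satisfy \eqref{ineq} strictly. They then lie in pairwise compatible half-planes $\Pi(\alpha_j,f_j)$ with $f_j>0$. By \eqref{compat}, compatibility is preserved if we add all the half-planes $\Pi(\alpha,f)$, $\alpha\in\R$, for one large $f$. So these points avoid a \emph{bounded} covering set $G_m$. Set
\[
U_m:=\{0\}\cup\{w\neq0:1/w\notin G_m\},\qquad w_j:=1/(\theta z_j).
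\]
The set $U_m$ is open and contains the segments $[0,w_j]$ for $j\ne m$. Hence, for small $\epsilon>0$:
\begin{itemize}
\item[(P1)] any $k$ points within distance $\epsilon$ of $\bigcup_j[0,w_j]$ lie in a common $U_m$.
\end{itemize}
Next, the full family $(\theta z_j)$ cannot satisfy \eqref{ineq}. If it did, all $t_j$ would be positive, because $t_j=0$ forces $\cos\alpha_j=0$ and $z_j\in\R$. Then $(z_j)$ would satisfy \eqref{ineq} strictly, contrary to Step 1. The $r$-tuples satisfying \eqref{ineq} for some angles form a closed set. By Lemma \ref{angles}, after decreasing $\epsilon$:
\begin{itemize}
\item[(P2)] if $|w_j'-w_j|<\epsilon$ for all $j$, the interior of every covering set contains some $1/w_j'$.
\end{itemize}

\emph{Step 4: construction of the node.} Let $\mathbb D$ be the disc $|w-\frac12|\le\frac12$, and let $\epsilon'>0$. There is a polynomial $\Phi$ such that $\Phi(0)=0$, $|\Phi(1)-1|<\epsilon'$, and $\Phi(\mathbb D)$ lies within distance $\epsilon'$ of $[0,1]$. Indeed, it suffices to approximate uniformly on $\mathbb D$ the function $w^\beta$ with $\beta>0$ small, which is continuous on $\mathbb D$ and holomorphic inside. For $\lambda>0$ we define
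\[
h(s):=\sum_{j=1}^rw_j\,\Phi\Bigl(\frac{\lambda}{s-\ii j+\lambda}\Bigr),\qquad g(s):=h(s)+\overline{h(\bar s)}+\frac{\epsilon'}{s+1}.
\]
This is a real rational function that vanishes at infinity and has its poles in $\re s<0$.

For $s=\ii\omega$ with $\omega\in\R$, the $j$-th argument of $\Phi$ lies in $\mathbb D$, and it has modulus at most $2\lambda$ unless $|\omega-j|<1/2$. So, for $\omega\ge0$, all the $2r$ terms containing $\Phi$ in $g(\ii\omega)$ are uniformly $O(\lambda)$, except for at most one term of $h$. Choosing first $\epsilon'$ and then $\lambda$ small, we obtain
\[
\operatorname{dist}\Bigl(g(\ii\omega),\bigcup_j[0,w_j]\Bigr)<\epsilon\quad(\omega\ge0),\qquad|g(\ii j)-w_j|<\epsilon,\qquad\kappa:=\lim_{s\to\infty}sg(s)=\epsilon'+O(\lambda)>0.
\]
Take a minimal real realization $g(s)=u^T(sI-A_0)^{-1}v$. Then $A_0$ is Hurwitz and $u^Tv=\kappa$. In a basis formed by $v/\kappa$ followed by a basis of $\ker u^T$, we have $u=e_1$ and $v=\kappa e_1$. Thus $g$ is the function \eqref{gyz} associated with $A:=A_0+\kappa H$.

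By (P1), any $k$ points of $\Z$ avoid some $G_m$. In particular $\Z\cap[-1,1]=\emptyset$, so Assumption \ref{MSF} holds by \eqref{segment}. By (P2), $\Z$ meets the interior of every covering set. Both conclusions now follow from Theorem \ref{main}, and a rescaling of time gives $\kappa=1$.
\end{proof}

\section{Discussion}\label{conclusion}
The degree factor produced by the kinetic derivation makes different regions respond to one oscillation at different points of the same Nyquist curve. Regular graphs probe this curve one point at a time, which is why the MSF only involves the segment $[-1,1]$. General undirected graphs probe arbitrarily many points together, and the segment must be replaced by a covering set. For the two-variable rule of \cite{CGT} with $\gamma>0$, the rest state is stable on every graph. If the potential is self-exciting, the degrees alone can stabilize an unstable node and, with a third variable, destabilize a stable one.

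Proposition \ref{matrix} does not use the origin of the numbers $z_i$. It therefore applies, frequency by frequency, to any family of different scalar agents with admissible coupling. For a finite set, its proof turns the search for a covering set into the convex feasibility problem
\[
\re(\psi_kz_k)>0,\qquad|\psi_k+\bar\psi_l|<2\sqrt{\re(\psi_kz_k)\re(\psi_lz_l)}\qquad\text{for all }k,l.
\]

Our results concern the rest state of the macroscopic system, with coupling through one variable. They do not address the higher moments of the kinetic distributions, periodic orbits of nonlinear nodes, or coupling matrices of higher rank. When $\Z$ avoids only the interior of a covering set, Theorem \ref{main} excludes exponential growth but does not assert asymptotic stability. Finally, the graphs built in Lemma \ref{real} can be large, and we have no bound on the dimension in Theorem \ref{many}. It would be interesting to know how many distinct degrees are needed to reveal an instability when $d$ is fixed, starting with $d=3$.

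\begin{thebibliography}{99}

\bibitem{BCG}
M.~Bisi, M.~Conte, and M.~Groppi.
\newblock Action potential dynamics on heterogenous neural networks: from kinetic to macroscopic equations.
\newblock arXiv:2408.16214, 2024.

\bibitem{CGT}
M.~Conte, M.~Groppi, and A.~Tosin.
\newblock Kinetic and macroscopic equations for action potential in neural networks.
\newblock arXiv:2303.01829, 2023.

\bibitem{ermentrout}
G.~B. Ermentrout.
\newblock Oscillator death in populations of ``all to all'' coupled nonlinear oscillators.
\newblock {\em Physica D}, 41:219--231, 1990.

\bibitem{fax}
J.~A. Fax and R.~M. Murray.
\newblock Information flow and cooperative control of vehicle formations.
\newblock {\em IEEE Trans. Automat. Control}, 49(9):1465--1476, 2004.

\bibitem{fitzhugh}
R.~FitzHugh.
\newblock Impulses and physiological states in theoretical models of nerve membrane.
\newblock {\em Biophys. J.}, 1(6):445--466, 1961.

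\bibitem{godsil}
C.~Godsil and G.~Royle.
\newblock {\em Algebraic Graph Theory}.
\newblock Springer, 2001.

\bibitem{hallinan}
L.~Hallinan and I.~Lestas.
\newblock Decentralised plug-and-play stability conditions for AC grids, Part I.
\newblock arXiv:2609.07315, 2026.

\bibitem{hindmarsh}
J.~L. Hindmarsh and R.~M. Rose.
\newblock A model of neuronal bursting using three coupled first order differential equations.
\newblock {\em Proc. R. Soc. Lond. B}, 221:87--102, 1984.

\bibitem{jonsson}
U.~T. J\"onsson and C.-Y. Kao.
\newblock A scalable robust stability criterion for systems with heterogeneous LTI components.
\newblock {\em IEEE Trans. Automat. Control}, 55(10):2219--2234, 2010.

\bibitem{kao}
C.-Y. Kao, U.~J\"onsson, and H.~Fujioka.
\newblock Characterization of robust stability of a class of interconnected systems.
\newblock {\em Automatica}, 45(1):217--224, 2009.

\bibitem{LV06}
I.~Lestas and G.~Vinnicombe.
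\newblock Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems.
\newblock {\em IEEE Trans. Automat. Control}, 51(10):1613--1625, 2006.

\bibitem{LV10}
I.~Lestas and G.~Vinnicombe.
\newblock Heterogeneity and scalability in group agreement protocols: beyond small gain and passivity approaches.
\newblock {\em Automatica}, 46(7):1141--1151, 2010.

\bibitem{mirollo}
R.~E. Mirollo and S.~H. Strogatz.
\newblock Amplitude death in an array of limit-cycle oscillators.
\newblock {\em J. Stat. Phys.}, 60:245--262, 1990.

\bibitem{pates}
R.~Pates and E.~Mallada.
\newblock Robust scale-free synthesis for frequency control in power systems.
\newblock {\em IEEE Trans. Control Netw. Syst.}, 6(3):1174--1184, 2019.

\bibitem{pecora}
L.~M. Pecora and T.~L. Carroll.
\newblock Master stability functions for synchronized coupled systems.
\newblock {\em Phys. Rev. Lett.}, 80(10):2109--2112, 1998.

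\bibitem{ringh}
A.~Ringh, X.~Mao, W.~Chen, L.~Qiu, and S.~Z. Khong.
\newblock Gain-type and phase-type multipliers for feedback robustness.
\newblock {\em IEEE Trans. Automat. Control}, 71(1), 2026.

\bibitem{sun}
J.~Sun, E.~M. Bollt, and T.~Nishikawa.
\newblock Master stability functions for coupled nearly identical dynamical systems.
\newblock {\em EPL}, 85(6):60011, 2009.

\bibitem{zhang}
D.~Zhang, X.~Yang, A.~Ringh, and L.~Qiu.
\newblock The phantom of Davis--Wielandt shell: a unified perspective for graphical stability analysis of MIMO LTI systems.
\newblock arXiv:2507.19918, 2025.

\end{thebibliography}

\end{document}
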